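\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathbf{c}}

\title{Mean-field SDEs with symmetric non-commuting fractional noise:\\
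optimality of the $L^2$ theory for $H>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-field systems driven by a multidimensional fractional
Brownian motion with Hurst parameter $H\in(1/2,1)$. The Skorohod integrand is
the sum of a function of the law and a linear term given by constant symmetric
matrices. If the coefficients are Lipschitz in the state and, for the
Wasserstein metric of order two, in the law, there is a unique solution with
bounded second moments. We show that this statement is optimal in three
respects whenever two of the matrices do not commute. After adding two
coordinates, there are deterministic, time-dependent $C^\infty$ coefficients,
with bounded drift, for which every moment of order $p>2$ is infinite at every
positive time. There is a bounded continuous random drift for which the paths
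are almost surely unbounded on every time interval. Finally, for every $p>2$
there is a random drift, Lipschitz for the Wasserstein metric of order $p$, for
which there are infinitely many solutions, each having moments of all orders.
\end{abstract}

\section{Introduction}
This paper is concerned with the following mean-field system in $\R^d$:
\begin{equation}\label{eq:main}
X_t=x+\sum_{k=1}^m\int_0^t\big(\Gamma_kX_s+\sigma_k(s,\PP_{X_s})\big)\,\d B^k_s
+\int_0^tb(s,\PP_{X_s},X_s)\,\d s,\qquad t\in[0,T].
\end{equation}
Here $x\in\R^d$, $B$ is an $m$-dimensional fractional Brownian motion with
$H\in(1/2,1)$, the integral is of Skorohod type, $\Gamma_1,\dots,\Gamma_m$ are
constant real matrices, and the drift $b$ may be random. We ask which moments
the solution has, whether its paths are bounded, and for which Wasserstein
metrics $\WW_p$ a Lipschitz condition gives uniqueness.

The scalar equation, with a time-dependent coefficient $\gamma_s$ in place of
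$\Gamma_k$, was introduced by Buckdahn and Jing \cite{BJ}. For
$\WW_1$-Lipschitz coefficients they solved it in a space of processes with
bounded weighted second moments \cite[Theorem 3.7]{BJ}. They pointed out that
their proof relies on the order one, whereas $\WW_2$ suffices if $\gamma=0$.
For systems with $\Gamma_k=0$, Fan et al.\ \cite{FHSY} improved this on all
three counts: any $\WW_p$ may be used, and $\sup_t|X_t|$ has moments of all
orders when the initial value is deterministic.

The linear term is usually removed by a Girsanov transformation. This method
goes back to Buckdahn \cite{Bu} and was adapted to fractional noise by Jien and
Ma \cite{JM}. Hu \cite{Hu} treated scalar equations as first order hyperbolic
equations in infinitely many variables, and Scorolli \cite{Sc} studied systems
with diagonal noise. In the Brownian case, linear Skorohod systems with
anticipating data were investigated by Buckdahn and Nualart \cite{BN} and by
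Buckdahn et al.\ \cite{BMN}. When the matrices do not commute, there is no
common eigenbasis in which to apply the transformation.

We first prove that for symmetric $\Gamma_k$ and $\WW_2$-Lipschitz
coefficients, \eqref{eq:main} has a unique solution with
$\sup_t\E|X_t|^2<\infty$ (Theorem \ref{thm:wp}). Our main results say that
none of the three improvements obtained in \cite{FHSY} extends to this setting.
For \emph{every} family of symmetric matrices which do not all commute, we
obtain the following examples.
\begin{itemize}
\item A system with two additional coordinates and deterministic $C^\infty$
coefficients, such that $\E|X_t|^p=\infty$ for all $t>0$ and all $p>2$. The
drift and all its derivatives are bounded (Theorem \ref{thm:moments}).
\item A bounded, continuous, adapted drift for which every version of $X$ is
almost surely unbounded on every interval (Theorem \ref{thm:paths}).
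\item For each $p>2$, a random $\WW_p$-Lipschitz drift for which uniqueness
fails, even among solutions with moments of all orders (Theorem \ref{thm:Wp}).
\end{itemize}
No examples of these forms exist for commuting symmetric matrices
(Proposition \ref{prop:comm}) or, by It\^o's theory, for $H=1/2$. We are not
aware of earlier examples of this kind.

Our model is the theory of symmetric hyperbolic systems. They are well posed in
$L^2$ by Friedrichs' energy estimate \cite{Fr}, and Brenner \cite{Br} proved
that they are well posed in $L^p$, $p\ne2$, only if their matrices commute. In
finite dimension, however, only finitely many derivatives are lost, so smooth
data give bounded solutions. Moreover, our data must be adapted. We deal with
adaptedness by a Runge type approximation for the fractional covariance, in the
spirit of Dipierro et al.\ \cite{DSV} and of its quantitative form by R\"uland
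and Salo \cite{RS}. We then use Lie brackets, as in the ensemble control of Li
and Khaneja \cite{LK}, to make the system imitate the Schr\"odinger group on
the circle, which focuses at rational times (the Talbot effect, see \cite{BK}).
Focusing in $n$ variables at once gains a factor $G^n$ with $G$ as large as we
please, and this pays for any number of derivatives. The use of a moving peak
to obtain unbounded paths is familiar from Dahlberg and Kenig \cite{DK}.

The plan is the following. Section 2 fixes the notation, and Section 3 proves
existence and uniqueness. Section 4 develops the focusing mechanism. The three
examples are constructed in Section 5.

\section{Preliminaries}
The facts recalled in this section can be found in Janson \cite{Ja} and Nualart
\cite{Nu}. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $C$ for
constants whose value may change. The metric $\WW_p$ on the set $\mathcal P_p$
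of laws with finite $p$-th moment satisfies
$\WW_p(\PP_F,\PP_{F'})\le\|F-F'\|_p$.

\subsection{Fractional Brownian motion}
Fix $T>0$ and $H\in(1/2,1)$. Let $W$ be the coordinate process on the Wiener
space $\Omega=C_0([0,T];\R^m)$, and let $(\F_t)$ be its completed filtration.
Put $\HH=L^2([0,T];\R^m)$, with norm $\|\cdot\|$, and
$W(g)=\int_0^Tg\cdot\d W$. Define
\[
\kappa(r,u)=c_H(r/u)^{H-1/2}(r-u)^{H-3/2}\one_{\{0<u<r\}},\qquad
\varphi(r)=H(2H-1)|r|^{2H-2},
\]
where $c_H>0$ is such that $\int\kappa(r,u)\kappa(r',u)\d u=\varphi(r-r')$.
The operators
\[
(Kg)(r)=\int_0^r\kappa(r,u)g(u)\,\d u,\qquad
(K^*h)(u)=\int_u^T\kappa(r,u)h(r)\,\d r
\]
are adjoint to each other on $\HH$. Their norm is at most
$c_0:=\|\varphi\|_{L^1(-T,T)}^{1/2}$, and
\[
KK^*h=\hat h:=\varphi*h .
\]
We set $B(h)=W(K^*h)$. Then $B^k_t=B(\one_{[0,t]}e_k)$, $1\le k\le m$, is a
fractional Brownian motion generating $(\F_t)$, and $B(h)=\int h\cdot\d B$.

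\subsection{Stochastic integrals}
For real or complex $g\in\HH$ let $\EE(g)=\exp(W(g)-\frac12\int g\cdot g)$.
If $F\in L^p$ for some $p>1$, its transform $SF(g)=\E[F\EE(g)]$ is entire in
$g$, and its values at real $g$ determine $F$.

For $u\in L^2([0,T]\times\Omega;\R^m)$, the Skorohod integral
$\sum_k\int u^k\d B^k$ is the divergence of $K^*u$ with respect to $W$. As
usual, the sum is understood as one integral. The exponentials span a dense
subspace of $\mathbb D^{1,2}$. Hence the integral exists and equals $Z\in L^2$
if and only if
\begin{equation}\label{eq:duality}
SZ(g)=\sum_k\int_0^T(Kg)_k(r)\,Su^k_r(g)\,\d r\qquad\text{for all }g.
\end{equation}

Let $I_l$ be the $l$-fold Wiener integral with respect to $W$. By
hypercontractivity, $\|I_l(z)\|_p\le(p-1)^{l/2}\|I_l(z)\|_2$ for $p\ge2$, also
for kernels with values in a Hilbert space. Let $z$ be a square integrable
function of $(r_1,k_1),\dots,(r_l,k_l)$ which vanishes unless $r_1<\dots<r_l$.
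Then $J_l(z):=I_l((K^*)^{\otimes l}z)$ satisfies
\begin{equation}\label{eq:chaos}
SJ_l(z)(g)=\langle z,(Kg)^{\otimes l}\rangle,\qquad
\|J_l(z)\|_p\le\big(c_0\sqrt{p-1}\big)^l\|z\|_{L^2},\quad p\ge2 .
\end{equation}

\subsection{Girsanov transformation}
For real $g$ put $\T_g\omega=\omega+\int_0^\cdot g$ and
$\EE(g)\diamond F=\EE(g)F(\T_{-g})$. Girsanov's formula
$\E[F(\T_g)]=\E[F\EE(g)]$ gives
\begin{equation}\label{eq:wick}
S(\EE(g)\diamond F)(g')=e^{\langle g,g'\rangle}SF(g')
\end{equation}
and, for any real random variable $A$,
\begin{equation}\label{eq:gir}
\E\big[e^A|\EE(g)\diamond F|^2\big]
=\E\big[e^{A(\T_g)+W(g)+\|g\|^2/2}|F|^2\big].
\end{equation}

\section{Mean-field systems with symmetric noise matrices}
We make the following assumptions. The first one is in force throughout the
paper.

\medskip
\textbf{(H1)} The matrices $\Gamma_1,\dots,\Gamma_m\in\R^{d\times d}$ are
symmetric. We put $\Lambda=\max_k\|\Gamma_k\|$.

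\medskip
\textbf{(H2)} The maps $\sigma:[0,T]\times\mathcal P_2\to\R^{d\times m}$ and
$b:\Omega\times[0,T]\times\mathcal P_2\times\R^d\to\R^d$ are measurable, $b$ is
adapted, $|\sigma(t,\delta_0)|+|b(t,\delta_0,0)|\le C$, and
\[
|\sigma(t,\mu)-\sigma(t,\mu')|+|b(t,\mu,y)-b(t,\mu',y')|
\le C\big(\WW_2(\mu,\mu')+|y-y'|\big).
\]

\begin{definition}
We call a measurable adapted process $X$ a solution of \eqref{eq:main} if
$\sup_t\|X_t\|_2<\infty$ and if, for every $t$, the Skorohod integral exists
and \eqref{eq:main} holds almost surely.
\end{definition}

For an integrable $\C^m$-valued function $\xi$, let $P^\xi(t,s)$ be the
propagator of the ordinary differential equation
$\dot y=\sum_k\xi_k\Gamma_ky$, and let
$\|\xi\|_{L^1(I)}=\sum_k\int_I|\xi_k|$. For real $\xi,\xi'$, the matrix
$P^{i\xi}(t,s)$ is unitary by (H1), and Duhamel's formula gives
\begin{equation}\label{eq:unitary}
\|P^{i\xi}(t,s)-P^{i\xi'}(t,s)\|\le\Lambda\|\xi-\xi'\|_{L^1(s,t)} .
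\end{equation}

Suppose first that $\sigma=\sigma(s)$ and $b=f_s$ do not depend on the
solution. By \eqref{eq:duality}, a measurable adapted process $X$, bounded in
$L^2$, is a solution if and only if, for all $t$ and $g$,
\begin{equation}\label{eq:S}
SX_t(g)=P^{Kg}(t,0)x+\int_0^tP^{Kg}(t,s)
\Big(\sum_k(Kg)_k(s)\sigma_k(s)+Sf_s(g)\Big)\d s .
\end{equation}

We shall solve this equation in a weighted space. The weight is built from the
total variation of the forecast $r\mapsto\E[B_r|\F_t]$ on $[t,T]$, namely
\[
V_t=\sum_k\int_t^T|\beta^k_t(r)|\,\d r,\qquad
\beta_t(r)=\int_0^t\kappa(r,u)\,\d W_u .
\]
We also put $M_t=\sup_{0<u\le t}u^{-H/2}|W_u|$ and $M_0=0$. By Fernique's
theorem, $M_T$ has exponential moments of all orders.

\begin{lemma}\label{lem:V}
On the linear space $\{M_T<\infty\}$, $\beta_t(r)$ has a version which is
linear in $\omega$ and for which $V_t\le c_1M_t$. The constant $c_1$ does not
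depend on $t$.
\end{lemma}

\begin{proof}
For $r>t>0$, integration by parts gives
$\beta_t(r)=\kappa(r,t)W_t-\int_0^t\partial_u\kappa(r,u)W_u\,\d u$, and we take
this version. We have $|\partial_u\kappa|\le\kappa\,(u^{-1}+(r-u)^{-1})$.
Moreover, for $u\le t$,
\[
\int_t^T\kappa(r,u)\,\d r\le Cu^{1/2-H},\qquad
\int_t^T\frac{\kappa(r,u)}{r-u}\,\d r\le Cu^{1/2-H}(t-u)^{H-3/2}.
\]
Therefore
\[
V_t\le CM_t\Big(t^{(1-H)/2}
+\int_0^tu^{(1-H)/2}\big(u^{-1}+(t-u)^{H-3/2}\big)\d u\Big)\le c_1M_t .\qedhere
\]
\end{proof}

For $\lambda\ge0$, let $\LL^\lambda_t$ be the Hilbert space of
$\F_t$-measurable $\R^d$-valued variables $F$ with
\[
\|F\|_{t,\lambda}^2:=\E\big[e^{\Lambda V_t-\lambda M_t}|F|^2\big]<\infty .
\]
By Lemma \ref{lem:V} and H\"older's inequality we have, uniformly in $t$,
\begin{equation}\label{eq:norms}
C^{-1}\|F\|_{3/2}\le\|F\|_{t,\lambda}\le C\|F\|_4,\qquad
\|F\|_{t,\Lambda c_1}\le\|F\|_2\le\|F\|_{t,0}.
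\end{equation}

\begin{proposition}\label{prop:U}
Let $\lambda\ge0$, $0\le s\le t\le T$ and $F\in\LL^\lambda_s$. There is a
unique $U(t,s)F\in\LL^\lambda_t$ such that $S(U(t,s)F)(g)=P^{Kg}(t,s)SF(g)$ for
all $g$. Moreover,
\[
\|U(t,s)F\|_{t,\lambda}\le C\|F\|_{s,\lambda},
\]
where $C$ does not depend on $s$, $t$ or $F$.
\end{proposition}

\begin{proof}
By \eqref{eq:norms}, the functionals $Z\mapsto SZ(g)$ are continuous on
$\LL_t^\lambda$ and separate points. By weak compactness it suffices to
construct $Z_n$ such that $SZ_n(g)\to P^{Kg}(t,s)SF(g)$ and
$\|Z_n\|_{t,\lambda}\le C\|F\|_{s,\lambda}$.

\textbf{Step 1. The approximation.}
Let $\delta=(t-s)/n$ and $t_i=s+i\delta$. Number the pairs $(i,k)$,
$1\le i\le n$, $1\le k\le m$, lexicographically by $j=1,\dots,nm$. For the
$j$-th pair write
\[
\Gamma_{(j)}=\Gamma_k,\qquad K^*(\one_{(t_{i-1},t_i]}e_k)=g_j^-+g_j^+,
\]
with $g_j^-$ carried by $[0,s]$ and $g_j^+$ by $(s,t]$. Using the spectral
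decomposition $\Gamma_{(j)}=\sum_\gamma\gamma\Pi_\gamma$, define
\[
G_jF=\sum_\gamma\EE(\gamma g_j^-)\diamond\Pi_\gamma F .
\]
For $\alpha\subset\{1,\dots,nm\}$, let $F_\alpha$ be obtained from
$G_{nm}\cdots G_1F$ by replacing $G_j$ with $\Gamma_{(j)}G_j$ for each
$j\in\alpha$. Put
\[
Z_n=\sum_{l\ge0}Z_{n,l},\qquad
Z_{n,l}=\sum_{|\alpha|=l}F_\alpha\,I_l\Big(\bigotimes_{j\in\alpha}g_j^+\Big).
\]
The $F_\alpha$ are $\F_s$-measurable, and the multiple integrals are
independent of $\F_s$. Hence, by \eqref{eq:wick},
\[
SZ_n(g)=\prod_{j}\Big[\big(I+\langle g_j^+,g\rangle\Gamma_{(j)}\big)
e^{\langle g_j^-,g\rangle\Gamma_{(j)}}\Big]SF(g),
\]
where larger indices stand to the left. Let $\eta_i$ be the integral of
$|K(g\one_{[0,s]})|+|K(g\one_{(s,T]})|$ over $[t_{i-1},t_i]$. The product of
the $m$ factors belonging to this interval equals
$P^{Kg}(t_i,t_{i-1})+O(\eta_i^2)$. Since $\sum_i\eta_i$ is bounded and
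$\max_i\eta_i\to0$, the transforms converge as required.

\textbf{Step 2. The noise before time $s$.}
By the stochastic Fubini theorem,
\begin{equation}\label{eq:past}
\sum_j|W(g_j^-)|\le\sum_k\int_s^t|\beta_s^k(r)|\,\d r\le V_s .
\end{equation}
Taking expectations, we obtain $\sum_j\|g_j^-\|\le c_2:=2c_1\E M_T$.

We say that $A$ is $L$-Lipschitz if $|A(\T_g)-A|\le L\|g\|$ almost surely for
each real $g$. The ranges of the $\Pi_\gamma$ are orthogonal. So for such an
$A$ and any $F'$, \eqref{eq:gir} gives
\begin{equation}\label{eq:energy}
\E\big[e^A|G_jF'|^2\big]\le
e^{\Lambda L\|g_j^-\|+\Lambda^2\|g_j^-\|^2/2}\,
\E\big[e^{A+\Lambda|W(g_j^-)|}|F'|^2\big].
\end{equation}
The exponent $A+\Lambda|W(g_j^-)|$ is $(L+\Lambda\|g_j^-\|)$-Lipschitz. Now
choose
\[
A=\Lambda\sum_k\int_t^T|\beta^k_s(r)|\,\d r-\lambda M_s .
\]
This is a difference of seminorms dominated by multiples of $M_T$, so it is
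Lipschitz with constant $L=(\Lambda c_1+\lambda)T^{(1-H)/2}$. We apply
\eqref{eq:energy} for $j=nm,\dots,1$. All the Lipschitz constants which occur
are at most $L+\Lambda c_2$, and by \eqref{eq:past} the last exponent is at
most $\Lambda V_s-\lambda M_s$. Thus
\begin{equation}\label{eq:Falpha}
\E\big[e^A|F_\alpha|^2\big]\le C\Lambda^{2|\alpha|}\|F\|_{s,\lambda}^2 .
\end{equation}

\textbf{Step 3. The noise after time $s$.}
We regard $Z_n$ as a function of the increments of $W$ after $s$, with values
in $\mathsf H=L^2(\F_s,e^A\d\PP;\R^d)$. For real numbers $a_j$ we have
$\|\sum_ja_jg_j^+\|^2\le c_0^2\delta\sum_ja_j^2$. Taking the $l$-th tensor
power of this operator bound and using \eqref{eq:Falpha}, we get
\[
\E\|Z_{n,l}\|_{\mathsf H}^2
\le(c_0^2\delta)^l\sum_{|\alpha|=l}\|F_\alpha\|^2_{\mathsf H}
\le C\frac{(c_0^2\Lambda^2mT)^l}{l!}\|F\|_{s,\lambda}^2 .
\]
Hypercontractivity and summation over $l$ give
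$(\E\|Z_n\|^4_{\mathsf H})^{1/4}\le C\|F\|_{s,\lambda}$.

The variable $V'=\sum_k\int_t^T|\beta^k_t(r)-\beta^k_s(r)|\d r$ depends only on
the increments after $s$. It satisfies $V'\le2c_1M_T$ and
$\Lambda V_t-\lambda M_t\le A+\Lambda V'$. Consequently,
\[
\|Z_n\|_{t,\lambda}^2\le\E\big[e^{\Lambda V'}\|Z_n\|^2_{\mathsf H}\big]
\le C\|F\|^2_{s,\lambda}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:wp}
Under (H1) and (H2), equation \eqref{eq:main} has a solution for every
$x\in\R^d$, and it is unique up to modification.
\end{theorem}

\begin{proof}
\textbf{Step 1. The linear equation.}
Let $\sigma$ be bounded and deterministic. Let $f$ be measurable and adapted,
with $\sup_s\|f_s\|_{s,\lambda}<\infty$. Put
\[
X_t=x+\sum_{l\ge1}J_l(z_l)+\int_0^tU(t,s)f_s\,\d s,\qquad
z_l=\one_{\{r_1<\dots<r_l<t\}}\Gamma_{k_l}\cdots\Gamma_{k_2}
\big(\Gamma_{k_1}x+\sigma_{k_1}(r_1)\big).
\]
The integrand has measurable transforms and takes values in a separable Hilbert
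space, so the Bochner integral exists. The Picard series of $P^{Kg}$ shows that
$X$ satisfies \eqref{eq:S}. By \eqref{eq:chaos}, \eqref{eq:norms} and
Proposition \ref{prop:U},
\begin{equation}\label{eq:linear}
\|X_t\|_{t,\lambda}\le C\Big(|x|+\|\sigma\|_{L^2(0,t)}
+\int_0^t\|f_s\|_{s,\lambda}\,\d s\Big).
\end{equation}
If $\lambda=0$, then $t\mapsto X_t\in L^2$ is bounded and, by \eqref{eq:S},
weakly continuous. Hence $X$ has a measurable version, which is a solution. For
any $\lambda$, a solution coincides with $X$, because the transforms agree. So
it obeys \eqref{eq:linear}.

\textbf{Step 2. Existence.}
Let $\mathcal X$ be the Banach space of measurable adapted processes with
$\sup_t\|X_t\|_{t,0}<\infty$. For $X\in\mathcal X$, let $\Psi X\in\mathcal X$
solve the linear equation with data $\sigma(s,\PP_{X_s})$ and
$b(s,\PP_{X_s},X_s)$. Since
$\WW_2(\PP_{X_s},\PP_{X'_s})\le\|X_s-X'_s\|_{s,0}$, (H2) and \eqref{eq:linear}
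give
\[
\|(\Psi X)_t-(\Psi X')_t\|^2_{t,0}\le C\int_0^t\|X_s-X_s'\|^2_{s,0}\,\d s .
\]
Thus some iterate of $\Psi$ is a contraction, and \eqref{eq:main} has exactly
one solution in $\mathcal X$.

\textbf{Step 3. Uniqueness.}
Let $X$ be any solution, and freeze its laws in the coefficients. By Step 2 the
frozen equation has a solution $X'\in\mathcal X$. For $\lambda=\Lambda c_1$,
the function $\|X_t-X_t'\|_{t,\lambda}$ is bounded by \eqref{eq:norms}, and
\eqref{eq:linear} yields
$\|X_t-X'_t\|_{t,\lambda}\le C\int_0^t\|X_s-X'_s\|_{s,\lambda}\d s$. By
Gronwall's inequality $X=X'\in\mathcal X$, and Step 2 applies.
\end{proof}

\section{Focusing by non-commuting noise matrices}
For a bounded measurable adapted process $f$ with values in $\R^d$ or $\C^d$,
we denote by $X[f]$ the solution of
\begin{equation}\label{eq:forced}
X_t=\sum_k\int_0^t\Gamma_kX_s\,\d B^k_s+\int_0^tf_s\,\d s .
\end{equation}
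By the previous section,
\begin{equation}\label{eq:L2}
X_t[f]=\int_0^tU(t,s)f_s\,\d s,\qquad
\|X_t[f]\|_2\le C\int_0^t\|f_s\|_4\,\d s .
\end{equation}
Taking $g=iK^*h$ in \eqref{eq:S}, we obtain for real $h\in\HH$
\begin{equation}\label{eq:fourier}
\E\big[X_t[f]e^{iB(h)}\big]
=\int_0^tP^{i\hat h}(t,s)\,\E\big[f_se^{iB(h)}\big]\,\d s .
\end{equation}
We begin with the commuting case, for comparison.

\begin{proposition}\label{prop:comm}
If the $\Gamma_k$ commute, then for each $t$, almost surely,
\[
|X_t[f]|\le\sqrt d\,\exp\Big(2\sqrt m\Lambda\sup_{r\le T}|B_r|\Big)
\int_0^t\|f_s\|_\infty\,\d s .
\]
\end{proposition}

\begin{proof}
Let $w$ belong to a common orthonormal eigenbasis, with
$\Gamma_kw=\gamma_kw$, and put $g=K^*(\gamma\one_{[s,t]})$. By
\eqref{eq:wick}, $w\cdot U(t,s)f_s=\EE(g)\diamond(w\cdot f_s)$. The modulus of
this variable is at most $e^{\gamma\cdot(B_t-B_s)}\|f_s\|_\infty$.
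\end{proof}

Without commutation we can still compute the action of $U$ on plane waves.

\begin{lemma}\label{lem:wave}
For real integrable $\xi$ there are random matrices $\Phi^\xi(t,s)$ such that,
for $p\ge2$ and $w\in\C^d$,
\begin{align}
\|\Phi^\xi(t,s)w-P^{i\xi}(t,s)w\|_p&\le C_p\sqrt{t-s}\,|w|,\label{eq:wave1}\\
\|\Phi^\xi(t,s)w-\Phi^0(t,s)w\|_p&\le C_p\|\xi\|_{L^1(s,t)}|w|,\label{eq:wave2}
\end{align}
with $C_p$ independent of $\xi$, $s$ and $t$. For real $h\in\HH$ carried by
$[0,s]$,
\[
U(t,s)\big(e^{-iB(h)}w\big)=e^{-iB(h)}\Phi^{\hat h}(t,s)w .
\]
\end{lemma}

\begin{proof}
Put $\Phi^\xi(t,s)w=P^{i\xi}(t,s)w+\sum_{l\ge1}J_l(z_l)$, where
\[
z_l=\one_{\{s<r_1<\dots<r_l<t\}}P^{i\xi}(t,r_l)\Gamma_{k_l}
P^{i\xi}(r_l,r_{l-1})\cdots\Gamma_{k_1}P^{i\xi}(r_1,s)w .
\]
We have $|z_l|\le\Lambda^l|w|$. By \eqref{eq:unitary}, replacing $\xi$ with $0$
changes $z_l$ by at most $\Lambda^{l+1}\|\xi\|_{L^1(s,t)}|w|$. Both estimates
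now follow from \eqref{eq:chaos}, and so does the identity
$S(\Phi^\xi(t,s)w)(g)=P^{Kg+i\xi}(t,s)w$.

Finally, $e^{-iB(h)}\EE(g)=S(e^{-iB(h)})(g)\,\EE(g-iK^*h)$. Hence the transform
of $e^{-iB(h)}\Phi^{\hat h}(t,s)w$ at $g$ is $S(e^{-iB(h)})(g)P^{Kg}(t,s)w$.
\end{proof}

From now on we also assume the following.

\medskip
\textbf{(H3)} The matrices do not all commute. After renumbering,
$\Delta:=\Gamma_1\Gamma_2-\Gamma_2\Gamma_1\ne0$.

\medskip
Since $\Delta$ is real and antisymmetric, we may fix a unit vector $v\in\C^d$
and a real number $c\neq0$ with $\Delta v=icv$. From $v^{\mathsf T}\Delta v=0$
we get $v^*\bar v=0$. From $v^*\Delta v\neq0$ we get $\Gamma_1v\ne0$.

In what follows $q\ge3$ is an odd integer, $\zeta=e^{2\pi i/q}$ and
$R=\exp(2\pi\Delta/(qc))$. The matrix $R$ is orthogonal, and
\begin{equation}\label{eq:R}
Rv=\zeta v,\qquad v^*R=\zeta v^* .
\end{equation}
For $N\ge1$, we call $\xi\in C_c^\infty(\R;\R^m)$ a \emph{$(q,N)$-pulse} if
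\[
P^{i\nu\xi}(t,s)=R^{\nu^2}\qquad\text{for all integers }|\nu|\le N,
\]
whenever $[s,t]$ contains the support of $\xi$. A pulse is not zero. If $\xi$
is a pulse and $\ep>0$, then $\ep^{-1}\xi((\cdot-s)/\ep)$ is a pulse with the
same $L^1$ norm.

\begin{lemma}\label{lem:pulse}
A $(q,N)$-pulse exists for all $q$ and $N$.
\end{lemma}

\begin{proof}
We use the following standard fact (see \cite{JS}). If $A_1,A_2$ generate the
Lie algebra of a connected Lie group, then each element of the group is a
finite product of elements $e^{\tau A_k}$, $\tau\in\R$.

Take the block diagonal matrices $A_k=\bigoplus_{|\nu|\le N}i\nu\Gamma_k$ and
the connected Lie subgroup of the unitary group whose Lie algebra they
generate. As $[A_2,A_1]=\bigoplus_\nu\nu^2\Delta$, this group contains
$\bigoplus_\nu R^{\nu^2}$. Write this element as
$e^{\tau_lA_{k_l}}\cdots e^{\tau_1A_{k_1}}$. Then
$\xi=\sum_j\tau_j\chi_je_{k_j}$ is a pulse, if $\chi_1,\dots,\chi_l$ are smooth
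probability densities supported in consecutive disjoint intervals.
\end{proof}

Let $\TT=\R/2\pi\Z$ carry its uniform probability measure. We write Fourier
series as $F(y)=\sum_\nu c_\nu e^{-i\nu y}$, and we define a unitary operator
on $L^2(\TT)$ by
\[
\G F(y)=\sum_\nu\zeta^{\nu^2}c_\nu e^{-i\nu y}.
\]

\begin{lemma}\label{lem:talbot}
The function $F_q=\G^{-1}(\sqrt q\,\one_{[0,2\pi/q)})$ has modulus one. Let
$F_q^\circ=\sum_{|\nu|\le3q}c_\nu e^{-i\nu y}$ be its Fej\'er mean of order
$3q$, and put $\theta_q=\G F_q^\circ$. Then $|F^\circ_q|\le1$,
$\sum|c_\nu|\le\sqrt{7q}$ and $\theta_q\ge0$. Moreover, for all $r\ge1$ and
$y\in\TT$,
\[
\|\theta_q\|_{L^r(\TT)}\le q^{1/2-1/r},\qquad
\|\theta_q\|^2_{L^2(\TT)}\ge\frac29,\qquad
\max_{0\le j<q}\theta_q\Big(y-\frac{2\pi j}q\Big)\ge\frac{\sqrt q}3 .
\]
\end{lemma}

\begin{proof}
We have $\zeta^{-\nu^2}=\sum_{j=0}^{q-1}\gamma_j\zeta^{j\nu}$, where
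$\gamma_j=q^{-1}\sum_{\nu=0}^{q-1}\zeta^{-\nu^2-j\nu}$. Since $q$ is odd, these
Gauss sums have modulus $q^{-1/2}$. So $\G^{-1}$ is the combination, with
coefficients $\gamma_j$, of the translations by $2\pi j/q$. This gives
$|F_q|=1$.

The Fej\'er kernel is a probability density, and $\theta_q$ is its convolution
with $\sqrt q\,\one_{[0,2\pi/q)}$. The upper bounds follow from the
inequalities of Young and Cauchy--Schwarz. The kernel is at most
$\pi^2/(3qy^2)$ on $[-\pi,\pi]$, so it gives mass at least $2/3$ to
$[-\pi/q,\pi/q)$. Any translate of this arc meets at most two of the arcs
$[2\pi j/q,2\pi(j+1)/q)$, which proves the last bound. Also, the integral of
$\theta_q$ over $[-\pi/q,3\pi/q)$ is at least $\frac23q^{-1/2}$. This arc has
measure $2/q$, so Cauchy--Schwarz gives the lower bound in $L^2$.
\end{proof}

Next we show that the past of the noise can produce any pulse. It is essential
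that the exponential rate in \eqref{eq:runge} does not depend on $\xi$.

\begin{lemma}\label{lem:runge}
For $\xi\in C_c^\infty((0,\infty);\R^m)$ there are
$h_n\in C_c^\infty((-1.1,-0.9);\R^m)$ such that, for each integer $D\ge0$, as
$n\to\infty$,
\begin{equation}\label{eq:runge}
\|\varphi*h_n-\xi\|_{L^1(0,\infty)}=O(n^{-3}),\qquad
\|h_n\|_{C^D}=O\big(10^{6(D+3)n}\big).
\end{equation}
\end{lemma}

\begin{proof}
We argue componentwise. Every polynomial of degree at most $n$ satisfies
\begin{equation}\label{eq:coef}
\sum_l|a_l|\le3\cdot6^n\sup_{x\in[0,1]}\Big|\sum_la_lx^l\Big| .
\end{equation}
Indeed, its coefficients in the Chebyshev basis $T_j(2x-1)$ are bounded by
twice the supremum, and the moduli of the coefficients of $T_j(2x-1)$ add up to
$T_j(3)\le6^j$.

If $k$ is a test function on $(-\infty,0)$, then for $r>0$, $(\varphi*k')(r)$
is a fixed non-zero multiple of $\int(r-u)^{2H-3}k(u)\d u$. So it suffices to
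approximate $\xi$ by such integrals and to bound $k$ in $C^{D+1}$.

Put $x=1/(1+r)$. As a function of $x$, $(1+r)^{3-2H}\xi(r)$ belongs to
$C_c^\infty(0,1)$. By Jackson's theorem it is approximated uniformly on $[0,1]$,
with error $O(n^{-3})$, by a polynomial $\sum_{l\le n}a_lx^l$. By
\eqref{eq:coef}, $\max_l|a_l|=O(6^n)$.

Let $\rho=10^{-3}$ and $u=-1+\rho y$ with $y\in[0,1]$. The binomial series
gives
\[
(r-u)^{2H-3}=(1+r)^{2H-3}\sum_{l\ge0}d_l(\rho xy)^l,\qquad1\le d_l\le l+1 .
\]
On polynomials in $y$ of degree at most $2n$, consider the linear functional
which maps $y^l$ to $a_l/(d_l\rho^l)$ for $l\le n$, and to $0$ for
$n<l\le2n$. By \eqref{eq:coef}, its norm with respect to the supremum on
$[0,1]$ is $O((216/\rho)^n)$. By the theorems of Hahn--Banach and Riesz, it is
given by a signed measure $\mu_n$ on $[0,1]$ with the same norm. Then,
uniformly in $r>0$,
\[
\int(r+1-\rho y)^{2H-3}\mu_n(\d y)
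=(1+r)^{2H-3}\Big(\sum_{l\le n}a_lx^l+O\big(n(216\rho)^n\big)\Big).
\]
As $(1+r)^{2H-3}$ is integrable, this is within $O(n^{-3})$ of $\xi$ in
$L^1(0,\infty)$.

Let $k$ be the image of $\mu_n$ under $y\mapsto u$, mollified at scale
$10^{-6n}$. Near $u=-1$, the map $u\mapsto(\cdot-u)^{2H-3}$ is Lipschitz into
$L^1(0,\infty)$. So the additional error is
$O(10^{-6n}\|\mu_n\|)=O(0.216^n)$. Finally,
$\|k\|_{C^{D+1}}\le C\|\mu_n\|10^{6(D+2)n}=O(10^{6(D+3)n})$.
\end{proof}

We shall use the scaling relation
\begin{equation}\label{eq:scale}
\varphi*\big[\ep^{-2H}h((\cdot-s)/\ep)\big]
=\ep^{-1}(\varphi*h)((\cdot-s)/\ep).
\end{equation}
With $\ep=s/2$ it has the following consequence. For $0<s<T$, every
$\xi\in C_c^\infty((s,T);\R^m)$ is a limit in $L^1(s,T)$ of functions $\hat h$
with $h\in C_c^\infty((0,s);\R^m)$.

We now put these tools together. Let $0<s<T$ and let $J\subset(s,T)$ be an
interval. Let $\xi_1,\dots,\xi_n$ be $(q,N)$-pulses with the same $L^1$ norm
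$\varkappa$, supported in disjoint subintervals of $J$. Let
$h_1,\dots,h_n\in\HH$ be real and carried by $[0,s]$, and assume that
\[
\eta:=\max_j\|\hat h_j-\xi_j\|_{L^1(s,T)}\le\varkappa/2 .
\]
Put $Y_j=B(h_j)$. Let $\chi\ge0$ be a bounded function carried by $[s,\inf J]$,
and let $F=\sum c_\nu e^{-i\nu y}$ satisfy $|F|\le1$. Define
\begin{gather*}
f_r=2\chi(r)\Re\Big(v\prod_{j=1}^nF(Y_j)\Big),\qquad
\theta(y)=\sum_{|\nu|\le N}\bar c_\nu\zeta^{-\nu^2}e^{i\nu y},\qquad
\Theta=\prod_{j=1}^n\theta(Y_j),\\
\vartheta=\sum_{|\nu|\le N}|c_\nu|^2,\qquad
\varrho=\Big(\sum_{l\in\Z}
\exp\Big(-\frac{\varkappa^2l^2}{8mc_0^2|J|}\Big)\Big)^n-1 .
\end{gather*}
Note that $\bar\theta$ is the $N$-th partial Fourier sum of $\G F$.

\begin{lemma}\label{lem:focus}
In this situation, $\|\Theta\|_r\le(1+\varrho)\|\theta\|^n_{L^r(\TT)}$ for
$r\ge1$. For all $t\in[\sup J,T]$,
\[
\big|v^*\E\big[X_t[f]\Theta\big]\big|\ge
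\Big((1-2\Lambda Nn\eta)\vartheta^n-2(2N+1)^n\varrho\Big)\int\chi .
\]
\end{lemma}

\begin{proof}
For $\nu\in\Z^n$ put $h^\nu=\sum_j\nu_jh_j$. The pulses have disjoint supports,
so
\[
\frac\varkappa2\sum_j|\nu_j|\le\|\widehat{h^\nu}\|_{L^1(J)}
\le c_0\sqrt{m|J|}\,\|K^*h^\nu\| .
\]
Since $\E e^{i\nu\cdot Y}=\exp(-\|K^*h^\nu\|^2/2)$, we get
$\sum_{\nu\neq0}\E e^{i\nu\cdot Y}\le\varrho$. Hence the law of $Y$ on $\TT^n$
has a density which differs from $1$ by at most $\varrho$. This gives the first
assertion. With $C_\nu=\prod_jc_{\nu_j}$, it also gives
\[
\E\big[f_re^{i\nu\cdot Y}\big]
=\chi(r)\big(C_\nu v+\bar C_{-\nu}\bar v+w_\nu\big),\qquad|w_\nu|\le2\varrho .
\]

Let $\max_j|\nu_j|\le N$ and $r\in[s,\inf J]$. By \eqref{eq:unitary}, the
unitary matrix $P^{i\widehat{h^\nu}}(t,r)$ is within $\Lambda Nn\eta$ of
$R^{|\nu|^2}$, where $|\nu|^2=\sum_j\nu_j^2$. From \eqref{eq:fourier},
\eqref{eq:R} and $v^*\bar v=0$ we obtain
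\[
\Big|v^*\E\big[X_t[f]e^{i\nu\cdot Y}\big]-\zeta^{|\nu|^2}C_\nu\int\chi\Big|
\le\Big(\Lambda Nn\eta\big(|C_\nu|+|C_{-\nu}|\big)+2\varrho\Big)\int\chi .
\]
Multiply by $\bar C_\nu\zeta^{-|\nu|^2}$ and sum over these $\nu$. The result
follows, because $|C_\nu|\le1$ and
$\sum|C_\nu||C_{-\nu}|\le\sum|C_\nu|^2=\vartheta^n$.
\end{proof}

\section{Limits of the $L^2$ theory}
\subsection{Smooth coefficients and no moment of order above two}
We consider the triangular system
\begin{equation}\label{eq:system}
\begin{gathered}
Y_t=\int_0^ta(s)\cdot\d B_s,\qquad Q_t=\int_0^tb_1(s,Y_s)\,\d s,\\
X_t=\sum_k\int_0^t\Gamma_kX_s\,\d B^k_s+\int_0^tb_2(s,Q_s)\,\d s,
\end{gathered}
\end{equation}
with deterministic coefficients
\[
\cc=(a,b_1,b_2)\in C^\infty([0,T];\R^m)\times C^\infty([0,T]\times\TT;\R)
\times C^\infty([0,T]\times\TT;\R^d).
\]
This is equation \eqref{eq:main} in $\R^{d+2}$, with the symmetric matrices
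$0\oplus0\oplus\Gamma_k$. By Theorem \ref{thm:wp} it has a unique solution,
whose last component we denote by $X^\cc$.

Let $\mathcal C_0$ be the vector space of those $\cc$ which vanish for $t$ near
$0$ and for which $b_2$ is a trigonometric polynomial in its second variable.
Let $\mathcal C$ be the closure of $\mathcal C_0$ in the $C^\infty$ topology.
It is a Fr\'echet space.

\begin{theorem}\label{thm:moments}
Suppose (H1) and (H3) hold. For all $\cc$ in a dense $G_\delta$ subset of
$\mathcal C$,
\[
\sup_{t\le T}\E|X^\cc_t|^2<\infty\qquad\text{and}\qquad
\E|X_t^\cc|^p=\infty\quad\text{for all }t\in(0,T],\ p>2 .
\]
\end{theorem}

\begin{proof}
Fix $p>2$, an integer $D\ge2$ and $\delta\in(0,T)$. In Steps 1--3 we construct
$\cc_n\in\mathcal C_0$, vanishing for $t\ge\delta$, such that
\begin{equation}\label{eq:goal}
\|\cc_n\|_{C^D}\to0,\qquad
\inf_{t\in[\delta,T]}\|X_t^{\cc_n}\|_p\to\infty .
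\end{equation}

\textbf{Step 1. The objects which do not depend on $n$.}
Put $L=10^{7(D+3)(D+1)^2}$, and choose an odd $q$ with $q^{1/2-1/p}\ge8L$. Let
$p'<2$ be the exponent conjugate to $p$. By Lemma \ref{lem:talbot}, $F_q$ has
modulus one and $\|\G F_q\|_{L^{p'}(\TT)}=q^{1/p-1/2}$.

Approximate the argument of $F_q$ in $L^2(\TT)$ by a real function
$\psi\in C^\infty(\TT)$, and put $F=e^{i\psi}$. Then $\G F$ is close to
$\G F_q$ in $L^2(\TT)$, and so are its partial sums of high order. We can
therefore fix $\psi$ and $N$ such that, in the notation of Lemma
\ref{lem:focus},
\begin{equation}\label{eq:theta}
\vartheta\ge\tfrac12,\qquad\|\theta\|_{L^{p'}(\TT)}\le2q^{1/p-1/2}.
\end{equation}
Finally, fix a $(q,N)$-pulse $\xi$ supported in $(1,2)$. Implicit constants
below may depend on all these choices, but not on $n$.

\textbf{Step 2. The coefficients.}
Let $s=\delta/2$, and let $n$ be so large that $2^{-n}<s$. For $1\le j\le n$
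put
\[
\ep_j=2^{-n-j},\qquad\xi_j=\ep_j^{-1}\xi((\cdot-s)/\ep_j).
\]
These pulses are supported in the disjoint intervals $(s+\ep_j,s+2\ep_j)$, all
contained in $J=(s+\ep_n,s+2^{-n})$. Set $\xi_0=0$.

Apply Lemma \ref{lem:runge} to $\xi$ (for $j=1$) and to
$\xi-\frac12\xi(\cdot/2)$ (for $j\geq2$), and rescale by \eqref{eq:scale}. As
$\ep_j\ge4^{-n}$, we obtain smooth functions $k_j$, supported in
$(s-1.1\ep_j,s-0.9\ep_j)$, such that, uniformly in $j$,
\[
\|\hat k_j-(\xi_j-\xi_{j-1})\|_{L^1(s,T)}=O(n^{-3}),\qquad
\|k_j\|_{C^D}=O\big(4^{(D+2)n}10^{6(D+3)n}\big).
\]
The functions $h_j=k_1+\dots+k_j$ then satisfy
\begin{equation}\label{eq:eta}
\eta=\max_j\|\hat h_j-\xi_j\|_{L^1(s,T)}=O(n^{-2}).
\end{equation}

Let $\chi_j$ be a smooth probability density supported in
$(s-0.8\ep_j,s-0.6\ep_j)$. This interval lies after the support of $k_j$ and
before that of $k_{j+1}$. Let $\chi$ be a smooth probability density supported
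in $(s,s+\ep_n)$. We choose all of them with $C^D$ norm $O(4^{(D+1)n})$. With
the integers $\lambda=10^{7(D+3)n}$ and $\mu=\lambda^{D+1}$, define $\cc_n$ by
\[
a(t)=\frac1\lambda\sum_{j=1}^nk_j(t),\qquad
b_1(t,y)=\frac1\mu\sum_{j=1}^n\chi_j(t)\psi(\lambda y),\qquad
b_2(t,y)=\frac{2\chi(t)}{\mu^{D+1}}\Re\big(e^{i\mu y}v\big).
\]
Then $\|a\|_{C^D}=O(4^{(D+2)n}10^{-(D+3)n})$, and the $C^D$ norms of $b_1$ and
$b_2$ are $O(4^{(D+1)n}/\lambda)$. Hence $\|\cc_n\|_{C^D}\to0$. Note that
$\mu^{D+1}=L^n$.

\textbf{Step 3. The lower bound.}
For $t$ in the support of $\chi_j$ we have $\lambda Y_t=B(h_j)$. Therefore
$\mu Q_t=\sum_j\psi(B(h_j))$ for $t\ge s$. It follows that
$b_2(t,Q_t)=L^{-n}f_t$, with $f$ as in Lemma \ref{lem:focus}.

Since $|J|\le2^{-n}$, we have $\varrho=O(n\exp(-c'2^n))$ for some $c'>0$. By
\eqref{eq:eta}, $n\eta\to0$. Lemma \ref{lem:focus}, H\"older's inequality and
\eqref{eq:theta} now give, for large $n$ and all $t\ge\delta$,
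\[
\|X_t^{\cc_n}\|_p\ge L^{-n}\frac{\vartheta^n/2}{2\|\theta\|^n_{L^{p'}(\TT)}}
\ge\frac14\Big(\frac{q^{1/2-1/p}}{4L}\Big)^n\ge2^{n-2}.
\]
This proves \eqref{eq:goal}.

\textbf{Step 4. An upper bound for trigonometric polynomials.}
Fix a smooth $b_2$ which is a trigonometric polynomial in its second variable,
and let $Q$ be generated by an arbitrary pair $(a,b_1)$. We claim that
\begin{equation}\label{eq:upper}
\sup_t\|X_t[b_2(\cdot,Q)]\|_p\le Ce^{C\|b_1\|_{C^2}},
\end{equation}
where $C$ does not depend on $a$ or $b_1$.

Let $\mathcal A_r$ be the closed absolutely convex hull, in $L^4$, of the
variables $e^{iB(h)}$ with $h$ real and carried by $[0,r]$. Its elements are
bounded by one, and it is stable under products. The operator $U(t,r)$ is
continuous from $L^4$ to $L^2$. So Lemma \ref{lem:wave} and Fatou's lemma give
\[
\|U(t,r)(Zw)\|_p\le C|w|\qquad\text{for }Z\in\mathcal A_r,\ w\in\C^d .
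\]
The Fourier series of $b_1$ shows that $Q_r\in A\mathcal A_r$, with
$A=C\|b_1\|_{C^2}$. The exponential series then gives
$e^{ilQ_r}\in e^{|l|A}\mathcal A_r$. Only finitely many frequencies $l$ occur
in $b_2$, so \eqref{eq:upper} follows from \eqref{eq:L2}.

\textbf{Step 5. The category argument.}
For $p>2$, $t_0\in(0,T)$ and $A>0$ let
\[
\mathcal O=\Big\{\cc\in\mathcal C:\ \inf_{t\in[t_0,T]}\|X^\cc_t\|_p>A\Big\}.
\]
By \eqref{eq:L2}, $X_t^\cc\in L^2$ is continuous in $\cc$, uniformly in $t$. It
is also weakly continuous in $t$. The function $\|\cdot\|_p$ is weakly lower
semicontinuous on $L^2$, so $(\cc,t)\mapsto\|X_t^\cc\|_p$ is lower
semicontinuous. As $[t_0,T]$ is compact, $\mathcal O$ is open.

Let $\cc=(a,b_1,b_2)\in\mathcal C_0$ vanish for $t\le\delta$, where
$\delta<t_0$. Let $D\ge2$, and take $\cc_n$ as in \eqref{eq:goal}. The triples
$\cc+\cc_n$ and $\cc_n$ agree up to time $\delta$, so
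\[
X^{\cc+\cc_n}=X^{\cc_n}+X\big[b_2(\cdot,Q^{\cc+\cc_n})\big].
\]
By \eqref{eq:upper}, the last term is bounded in $L^p$, uniformly in $t$ and
$n$. Hence $\cc+\cc_n\in\mathcal O$ for large $n$. Since $D$ is arbitrary,
$\mathcal O$ is dense. We conclude by Baire's theorem, intersecting these sets
over rational $p$, $t_0$ and $A$.
\end{proof}

\subsection{Paths which are unbounded on every interval}
Let $\mathcal B$ be the Banach space of bounded adapted $\R^d$-valued processes
with continuous paths, with the norm $\|\sup_t|f_t|\|_\infty$.

\begin{theorem}\label{thm:paths}
Suppose (H1) and (H3) hold. For all $f$ in a dense $G_\delta$ subset of
$\mathcal B$, the solution of \eqref{eq:forced} satisfies, almost surely,
\[
\sup_{t\in I\cap\Q}|X_t[f]|=\infty\qquad
\text{for every non-empty open interval }I\subset(0,T).
\]
\end{theorem}

\begin{proof}
Since $\Gamma_1v\ne0$, the matrix $\Gamma_1$ has a real unit eigenvector $w$,
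with eigenvalue $\gamma\ne0$, such that $w\cdot v\neq0$. Fix $I$ and $s\in I$.

\textbf{Step 1. A moving peak.}
Let $q$ be large and odd, and put $N=3q$ and $\ell=q^{-1/4}$. We build a smooth
function $\xi$, supported in $(s+\ell,s+2\ell)\subset I$, from a $(q,N)$-pulse
followed by $q-1$ disjoint bumps in the direction $e_1$, each with integral
$2\pi/(q\gamma)$. There are then rational times $t_0<\dots<t_{q-1}$ in this
interval such that
\[
P^{i\nu\xi}(t_j,r)=\exp\Big(\frac{2\pi ij\nu}{q\gamma}\Gamma_1\Big)R^{\nu^2},
\qquad|\nu|\le N,\quad r\in[s,s+\ell].
\]
Choose $h$ supported in $(0,s)$ with
$\|\hat h-\xi\|_{L^1(s,T)}\le\sqrt\ell/N$. Choose a continuous $\chi$,
supported in $[s,s+\ell]$, with $0\le\chi\le1$ and $\int\chi=\ell/2$. Put
\[
f^q_r=\chi(r)F_q^\circ(B(h))\,v,\qquad\text{so that }|f^q|\le1 .
\]
By Lemma \ref{lem:wave},
\[
X_{t_j}[f^q]=\sum_{|\nu|\le N}c_\nu e^{-i\nu B(h)}
\int\chi(r)\Phi^{\nu\hat h}(t_j,r)v\,\d r .
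\]
We replace $\Phi^{\nu\hat h}$ with $P^{i\nu\xi}$, using \eqref{eq:wave1},
\eqref{eq:unitary} and $\sum|c_\nu|\le\sqrt{7q}$. This gives
\[
w\cdot X_{t_j}[f^q]=\frac\ell2(w\cdot v)\,
\theta_q\Big(B(h)-\frac{2\pi j}q\Big)+E_j,\qquad
\|E_j\|_{16}\le C\ell^{3/2}\sqrt q=Cq^{1/8}.
\]
Thus $\|\max_j|E_j|\|_{16}\le Cq^{3/16}$. On the other hand, by Lemma
\ref{lem:talbot}, the largest of the main terms has modulus at least
$|w\cdot v|q^{1/4}/6$, whatever the value of $B(h)$. Therefore
\[
Z_q:=\max_j|w\cdot X_{t_j}[f^q]|\to\infty\quad
\text{in probability as }q\to\infty .
\]

\textbf{Step 2. The category argument.}
For an integer $A\ge2$, let $\mathcal O$ be the set of those $f\in\mathcal B$
for which
\[
\PP\Big(\sup_{t\in I\cap\Q}|X_t[f]|>A\Big)>1-\frac1A .
\]
If this holds, it already holds with a finite set of times. So $\mathcal O$ is
open, by \eqref{eq:L2}.

Let $f\in\mathcal B$ and $\ep>0$, and put
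$f^{q,\alpha}=f+\ep\Re(e^{i\alpha}f^q)$ for $\alpha\in\TT$. For fixed $\omega$,
let $t_j$ be a time at which $Z_q$ is attained. Then
\[
w\cdot X_{t_j}[f^{q,\alpha}]=w\cdot X_{t_j}[f]+\ep Z_q\cos(\alpha+\alpha_0)
\]
for some $\alpha_0$. The set of $\alpha$ for which the cosine lies in a given
interval of length $l$ has measure at most $\sqrt l$. By Fubini's theorem,
\[
\int_\TT\PP\Big(\max_j|X_{t_j}[f^{q,\alpha}]|\le A\Big)\d\alpha
\le\E\Big[1\wedge\Big(\frac{2A}{\ep Z_q}\Big)^{1/2}\Big]\longrightarrow0 .
\]
Hence some $f^{q,\alpha}$ belongs to $\mathcal O$, and $\mathcal O$ is dense.
It remains to intersect over $A$ and over the intervals $I$ with rational
endpoints.
\end{proof}

\subsection{Failure of uniqueness for Wasserstein orders above two}
Let $f$ be a measurable adapted $\R^d$-valued process with $|f|\le1$, and
consider the mean-field equation
\begin{equation}\label{eq:Wp}
X_t=\sum_k\int_0^t\Gamma_kX_s\,\d B_s^k
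+\int_0^t\WW_p(\PP_{X_s},\delta_0)\,f_s\,\d s .
\end{equation}
Its drift is $1$-Lipschitz for $\WW_p$, and
$\WW_p(\PP_{X_s},\delta_0)=\|X_s\|_p$. If $1\le p\le2$, then $X=0$ is the only
solution, by Theorem \ref{thm:wp}.

\begin{theorem}\label{thm:Wp}
Suppose (H1) and (H3) hold, and let $p>2$. There is a measurable adapted $f$
with $|f|\le1$ for which \eqref{eq:Wp} has infinitely many solutions, each
satisfying $\sup_t\E|X_t|^r<\infty$ for all $r\in[1,\infty)$.
\end{theorem}

\begin{proof}
\textbf{Step 1. A sequence of amplifiers.}
Choose an odd $q_0$ with $q_0^{1/2-1/p}\ge16$. For $n\ge1$ put
\[
s_n=2^{-n}T,\qquad\ell_n=s_n/2,\qquad I_n=[s_n,s_n+\ell_n].
\]
We apply Lemma \ref{lem:focus} with a single pulse and with
\[
q=q_0^n,\quad N=3q,\quad F=F_q^\circ,\quad s=s_n,\quad\chi=\one_{I_n},\quad
J\subset(s_n+\ell_n,s_{n-1}).
\]
Here $\theta=\theta_q$ and $\vartheta\ge2/9$. Rescaling a pulse does not change
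$\varkappa$. So we can make $\varrho$ as small as we wish by taking $J$ short,
and then $\eta$ as small as we wish by Lemma \ref{lem:runge}. In this way we
obtain $f^n$, carried by $I_n$ and with $|f^n|\le2$, and $\Theta_n$, such that
\begin{equation}\label{eq:amp}
\|\Theta_n\|_2\le2,\qquad\|\Theta_n\|_{p'}\le2\cdot16^{-n},\qquad
\big|v^*\E\big[X_t[f^n]\Theta_n\big]\big|\ge\frac{\ell_n}9\quad(t\ge s_{n-1}).
\end{equation}
We also require $(2N+1)N\eta\le1$. Then, with constants independent of $n$,
\begin{equation}\label{eq:three}
\sup_t\|X_t[f^n]\|_2\le C\ell_n,\qquad
\sup_t\|X_t[f^n]\|_r\le C_r\,q_0^{n/2},\qquad
\sup_{t\in I_n}\|X_t[f^n]\|_p\le C .
\end{equation}
The first bound is \eqref{eq:L2}. The second follows from Lemma \ref{lem:wave}
and $\sum|c_\nu|\le\sqrt{7q}$. For the third, note that the pulse vanishes on
$I_n$, so that $\|\hat h\|_{L^1(I_n)}\le\eta$. By \eqref{eq:wave2}, for
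$u\le t$ in $I_n$, the $L^p$ distance between $U(t,u)(F(B(h))v)$ and
$F(B(h))\Phi^0(t,u)v$ is at most $C_p(2N+1)N\eta\le C_p$. The latter variable
is bounded in $L^p$, since $|F|\le1$.

\textbf{Step 2. The cascade.}
Put $\alpha_n=2^{-n^2}$ and
\[
\tilde f=\sum_{n\ge n_0}\alpha_nf^n,\qquad
X=X[\tilde f]=\sum_{n\ge n_0}\alpha_nX[f^n].
\]
By \eqref{eq:three}, $X$ is bounded in every $L^r$, $r<\infty$.

Let $n>n_0$ and $t\in I_{n-1}$. Then $X_t[f^j]=0$ for $j<n-1$, so that
\[
X_t=\alpha_{n-1}X_t[f^{n-1}]+X_t',\qquad X_t'=\sum_{j\ge n}\alpha_jX_t[f^j].
\]
If $n_0$ is large, \eqref{eq:amp} and the first bound in \eqref{eq:three} give
\[
|v^*\E[X_t'\Theta_n]|\ge\frac{\alpha_n\ell_n}9-C\sum_{j>n}\alpha_j\ell_j
\ge\frac{\alpha_n\ell_n}{10}=\frac T{10}8^{-n}\alpha_{n-1}.
\]
By H\"older's inequality and the third bound in \eqref{eq:three}, again for
$n_0$ large,
\[
\|X_t\|_p\ge\Big(\frac T{20}2^n-C\Big)\alpha_{n-1}\ge2\alpha_{n-1}
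\ge|\tilde f_t| .
\]

Define $f_t=\tilde f_t/\|X_t\|_p$ on $\bigcup_{n\ge n_0}I_n$, and $f_t=0$
elsewhere. Then $|f|\le1$, and $X$ is a non-zero solution of \eqref{eq:Wp}. The
equation is positively homogeneous, so $\alpha X$ is a solution for every
$\alpha\ge0$.
\end{proof}

\begin{remark}
Under (H1), condition (H3) is also necessary for each of the three theorems. If
the matrices commute, Proposition \ref{prop:comm} shows that
$\sup_{t\in[0,T]\cap\Q}|X_t[f]|$ has moments of all orders for every bounded
$f$. It also shows that a solution of \eqref{eq:Wp} which is bounded in $L^p$
satisfies $\|X_t\|_p\le C\int_0^t\|X_s\|_p\,\d s$, and hence vanishes. The
smallest case covered by (H3) is $d=m=2$, for instance
\[
\Gamma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\Gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
\end{remark}

\begin{remark}
The drifts in Theorems \ref{thm:paths} and \ref{thm:Wp} are random, as is
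allowed in \cite{BJ} and as happens whenever an adapted control enters the
drift. We make no claim about these two phenomena for deterministic
coefficients.
\end{remark}

\end{document}
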